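# Optimal Error Exponents for Fixed-Budget Pure Exploration in Multinomial Logit Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller observes $T$ customers who follow a multinomial logit model, and must then name the best assortment of at most $K$ out of $N$ items. We give a polynomial-time algorithm whose error probability decays as $\exp(-\Omega(T/(LH)))$. Here $H$ is the information-theoretic complexity of the instance, and $L$ is an explicit function of $K$ and the known rewards. When $K\le N^{0.99}$, the factor $L$ is optimal up to an absolute constant for every reward vector. For all $K<N$, the optimal factor is $\Theta(\log N)$ with equal rewards and $\Theta(N/K+\log N)$ with worst-case rewards.

## 1 Introduction

In the *multinomial logit bandit* (MNL-bandit) there are $N$ items with known rewards $0<r_1\le\dots\le r_N\le1$ and unknown preferences $v_i\in(0,1]$. An *assortment* is a set $S\subseteq[N]$ with $|S|\le K$, where $K\le N$. Write $v(S)=\sum_{i\in S}v_i$. A *pull* offers an assortment to a customer, who picks $i\in S\cup\{0\}$ with probability
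$$P_v^S(i)=\frac{v_i}{1+v(S)}.$$
The choice $0$, with $v_0=1$, means that nothing is bought.

**Definition 1 (best assortment).** The expected reward of $S$ is $R(S,v)=\sum_{i\in S}r_iP^S_v(i)$. Its maximum over assortments is $\theta_v$. An *instance* is a vector $v\in(0,1]^N$ for which the maximizer $S_v$ is unique.

Karpov and Zhang [13] studied how many pulls are needed to find $S_v$ with a prescribed confidence. Their upper and lower bounds differ by a factor of about $K^4$. They asked for bounds that are tight in $K$, and they left open the *fixed-budget* problem, in which the number $T$ of pulls is prescribed and the error probability is to be minimized. This is the problem of a retailer whose market test has a fixed length.

For ordinary multi-armed bandits the answer is known. The best error exponent that can be guaranteed is $T$ divided by the complexity of the instance and by a further factor $\Theta(\log N)$ [2, 4]. We determine the corresponding factor for MNL-bandit.

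**Instance Complexity.** We compare an algorithm with the best experiment that could be planned if $v$ were known. Let $\mathsf h^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$. Let $\mathrm{Alt}(v)$ be the set of $w\in(0,\infty)^N$ for which $S_v$ is not the unique best assortment.

**Definition 2 (instance complexity $H$).** With $\pi$ ranging over distributions on assortments,
$$\frac1{H(v)}=\max_\pi\ \inf_{w\in\mathrm{Alt}(v)}\ \mathbb E_{S\sim\pi}\,\mathsf h^2(P_v^S,P_w^S).$$

Replacing $\mathsf h^2$ by the Kullback–Leibler divergence gives the usual fixed-confidence complexity $H_{\rm KL}$ [7, 11]. The two agree up to a constant factor and an additive term that does not depend on the gaps. Moreover, $H$ is at most a constant times the gap-based complexities of [13] and [19]. Both facts are proved in Lemma 6.

**Definition 3 (price of a fixed budget).** For given rewards and capacity, the *price* is the infimum of all $F$ for which one algorithm satisfies, on every instance,
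$$\liminf_{T\to\infty}\frac1T\ln\frac1{\Pr[\text{error}]}\ge\frac1{F\,H(v)}.$$

**Definition 4 (reward spread $\Lambda$).** Let $\theta^\circ=\max_{|S|\le K-1}R(S,\mathbf 1)$, and
$$\Lambda(\vartheta)=\sum_{i:\,r_i>\vartheta}\frac{r_i-\vartheta}{K(r_i-\vartheta)+\sum_{j\le i}(r_j-\vartheta)_+},\qquad \Lambda=\sup_{0\le\vartheta\le\theta^\circ}\Lambda(\vartheta).$$
Put $L=\Lambda+\ln K$ if $K<N$, and $L=1$ if $K=N$.

**Our Results.** Throughout, $c$, $C$ and the constants hidden in $\lesssim$ and $\gtrsim$ are positive and absolute. Our main algorithm needs no knowledge of $v$ or $H$, and satisfies
$$\Pr[\text{error}]\le4\exp\Big(-\frac{cT}{LH}\Big)\qquad\text{whenever } T\ge CLK(H+N)\ln^4(2NT)$$
(Theorem 11). Conversely, for $K<N$, every reward vector and every $T$, each algorithm errs on some instance with probability at least $\frac14\exp(-CT/(\Lambda H))$. With equal rewards, $\Lambda$ can be replaced by $\ln N$ (Theorem 12). This gives the following prices.

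| Capacity | Rewards | Price |
|---|---|---|
| $K\le N^{0.99}$ | any | $\Theta(\Lambda)$ |
| $K<N$ | any | between $c\Lambda$ and $C(\Lambda+\ln K)$ |
| $K<N$ | equal | $\Theta(\log N)$ |
| $K<N$ | worst case | $\Theta(N/K+\log N)$ |
| $K<N$ | multiples of $2^{-p}$ | $O(p+\log N)$ |
| $K=N$ | any | $O(1)$ |

So the logarithmic price of multi-armed bandits does not carry over to MNL-bandit in general. It remains an upper bound when the rewards have $O(\log N)$ bits.

### 1.1 Related Work

Most work on MNL-bandit concerns regret [1, 6, 17]. For fixed confidence, Karpov and Zhang [13] use $\tilde O(K^2H_2)$ pulls and Yang [19] uses $\tilde O(H_{\rm yang}+NK)$ pulls. We recall both complexities in Section 2. Lee and Oh [16] treat a model with features, and Chen, Li and Mao [5] treat top-$k$ ranking without rewards.

Fang [9] gave the first fixed-budget algorithm for MNL-bandit, with gap-dependent guarantees, and a minimax lower bound. Applying the general reduction of Balagopalan et al. [3] to Yang's algorithm gives the exponent $\Omega(T/((H_{\rm yang}+NK)\log T))$. We know of no earlier result that determines the exponent relative to $H$. The difference can be polynomial in $K$.

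**Example 1.** Let all rewards be $1$. Let $K<N$ items have preference $1$ and the others $1/4$. Then $K^2H_2$ and $H_{\rm yang}$ are both $\Theta(NK^4)$, while $H=O(N)$ (take $t_i=16$ in Lemma 3). Our exponent is $\Omega(T/(N\log N))$.

Degenne [8] studied the price for general identification tasks, and found a task where it equals the number of arms. See also Goldberger [12]. Our lower bound uses the change-of-measure scheme of [4, 8]. The price $N/K$ is consistent with the logarithmic overhead in [3], because $\log H$ is large on our hard instances.

Komiyama, Tsuchiya and Honda [15] bounded fixed-budget exponents by a one-shot game between an allocation and a misleading estimate. Komiyama, Jang and Honda [14] showed that this bound is attainable up to a constant for multi-armed bandits, and gave an explicit allocation. We follow this viewpoint. Our main task is to solve the game for MNL-bandit, where each item influences the comparisons between the others.

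We also borrow the harmonic allocation of [2], the charging of decisions to online estimation error from [10], tempered posteriors [20], and comparisons with the no-purchase option [1, 18].

## 2 Preliminaries

The lemmas of this section are proved in Appendix A. For every positive vector $w$ and every $\vartheta$,
$$\sum_{i\in S}(r_i-\vartheta)w_i-\vartheta=(1+w(S))\,(R(S,w)-\vartheta).\tag{1}$$
Call $(r_i-\vartheta)w_i$ the *score* of item $i$ at $\vartheta$. Identity (1) gives the following standard fact.

**Observation 1.** An assortment $S$ is the (unique) best one for $w$ if and only if it is the (unique) assortment of largest total score at $\vartheta=R(S,w)$. Its total score there equals $\vartheta$.

Write $\bar w_i=w_i+1/K$ and $\delta_i(v,w)=(\sqrt{v_i}-\sqrt{w_i})^2$.

**Definition 5 (design and certificate).** A *design* is a vector $t\in[0,\infty)^N$. Put
$$D_t(v,w)=\sum_it_i\delta_i(v,w),\qquad c_v(t)=\sum_it_i\bar v_i+\max_it_i .$$
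We call $c_v(t)$ the *cost* of $t$. Let $v$ be any positive vector with a unique best assortment. A *certificate* for $v$ is a design with $D_t(v,w)\ge1$ for all $w\in\mathrm{Alt}(v)$.

Since $w_i\le2v_i+2\delta_i(v,w)$, we have
$$c_w(t)\le2c_v(t)+2D_t(v,w).\tag{2}$$
The triangle inequality for $\sqrt{D_t}$ gives the next observation.

**Observation 2.** If $t$ is a certificate for $v$, and $u$ is positive with $D_t(v,u)\le1/4$, then $S_v$ is the unique best assortment for $u$, and $4t$ is a certificate for $u$.

If $\mathrm{Alt}(v)$ is empty, our algorithms never err. We ignore this case, so $H\ge1/2$.

**Lemma 3.** Every instance $v$ has a certificate of cost at most $8H(v)$. Conversely, $H(v)\lesssim c_v(t)$ for every certificate $t$ with all $t_i\ge1$.

**Lemma 4.** Let $t^*$ be a certificate for $u\in(0,2]^N$. Put $a_i=r_i-\theta_u$ and $\eta_i=a_iu_i$. If $j\in S_u$, $o\notin S_u$ and $a_o>0$, then $\eta_j>\eta_o$ and
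$$t_i^*\ge\frac{a_i}{36(\sqrt{\eta_j}-\sqrt{\eta_o})^2}\qquad\text{for } i\in\{j,o\}.$$

**Lemma 5.**

(a) We have $\frac12\max\{1,\ln(1+N/K)\}\le\Lambda\le N/K$. Equal rewards give $\Lambda\le\ln(1+N/K)$. The rewards $r_i=2^{i-N}$ give $\Lambda\ge N/(K+2)$. Multiples of $2^{-p}$ give $\Lambda\lesssim p+\ln(2N)$.

(b) Let $\vartheta\in[0,\theta^\circ]$. Let $b_1,b_2,\dots$ be the values $r_i-\vartheta>0$ of some distinct items, in any order. Then
$$\sum_i\frac{b_i}{K\max_{j\le i}b_j+\sum_{j\le i}b_j}\le3\Lambda.$$

To compare with earlier work, let $\eta_i=(r_i-\theta_v)v_i$. For $i\notin S_v$, let $\Delta_i=\min_{j\in S_v}\eta_j-\eta_i$ if $|S_v|=K$, and $\Delta_i=-\eta_i$ otherwise. For $i\in S_v$, let $\Delta_i$ be the smaller of $\min_{j\notin S_v}\Delta_j$ and $\min_{j\in S_v}(r_j-\theta_v)$. These are the gaps used in the analysis of [13], and $H_2=\sum_i\bar v_i\Delta_i^{-2}+\max_i\Delta_i^{-2}$.

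Let $\Delta_i'$ be the least loss of expected reward among assortments that differ from $S_v$ on item $i$. Then $H_{\rm yang}=\sum_i(\Delta'_i)^{-2}$.

**Lemma 6.** $H\lesssim\min\{H_2,H_{\rm yang}\}$, and $H_{\rm KL}\le H\lesssim H_{\rm KL}+\sum_i1/v_i$.

## 3 The Basic Algorithm

The algorithm keeps an estimate $x$ of $v$. At each step it votes for the best assortment of $x$, and makes one pull according to a design computed from $x$. Each item keeps weights on the grid $G=\{1/(KT),2/(KT),\dots,1\}$. The weights are initially equal, and $x_i$ is their smallest weighted median.

> **Algorithm 1: Duel$(q,x)$**
>
> 1. Put each item $i$ into $S$ independently with probability $q_i$. If $|S|>K$ or $x(S)>2$, replace $S$ by $\emptyset$. Offer $S$.
> 2. If item $i$ is bought, it *wins a duel*. If nothing is bought, select at most one item, taking $i\in S$ with probability $\beta_i=\bar x_i/3$. The selected item *loses a duel*.
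> 3. If item $i$ had a duel, multiply its weight on each $w\in G$ by $\sqrt{w/(w+\beta_i)}$ after a win and by $\sqrt{\beta_i/(w+\beta_i)}$ after a loss. Update $x_i$.

> **Algorithm 2: Design$(x)$**
>
> 1. Let $\vartheta=\theta_x$, $b_i=r_i-\vartheta$ and $I=\{i:b_i>0\}$. Let $S$ consist of the $\min\{K,|I|\}$ items of $I$ with the largest $b_ix_i$.
> 2. If $|I|\le K$, there are no lists. Otherwise let $\mu$ be the $K$-th largest $b_ix_i$. For $i\in I$ and $Q\subseteq I$ put
> $$y_i=\sqrt{\frac{b_ix_i}{\mu}},\quad g_i=\frac{|y_i-1|}{\max\{1,y_i\}},\quad \tau_i=\min\Big\{\frac{b_i}\mu,\frac1{x_i}\Big\},\quad \Gamma(Q)=c_x(\tau\mathbf 1_Q).$$
> Form the following lists.
>    - $\mathcal L_{\rm gap}$: all of $I$ by increasing $g_i$, with weight $1$.
>    - $\mathcal L_{\rm rew}$: all of $I$ by decreasing reward, with weight $1$.
>    - $\mathcal L_{\rm high}$: the items with $b_i\ge K\mu$ by increasing $g_i$, with weight $1$.
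>    - $\mathcal L_m$, for each $m\in\{1,2,4,\dots\}$ below $K$: the items with $m\mu\le b_i<K\mu$ by increasing $g_i$, with weight $m^{-1/2}$.
> 3. Let $W$ consist of $S$ and the first $2K$ items of each list. Let $t^0_i=\min\{1,b_i/\vartheta\}$ on $W$, and $t_i^0=0$ elsewhere.
> 4. Start from $t=t^0$. For each list and each item $i$ in it, add $\omega\tau_i/\Gamma(Q_i)$ to $t_i$. Here $\omega$ is the weight of the list and $Q_i$ is its prefix ending at $i$. Return $(S,t)$.

> **Algorithm 3: The fixed-budget algorithm**
>
> 1. Repeat $T$ times: compute $(S,t)=$ Design$(x)$, cast a vote for $S$, and call Duel$(q,x)$ with $q=t/(8c_x(t))$.
> 2. Return an assortment with the most votes.

The part $t^0$ of the design measures the optimal reward. The list $\mathcal L_{\rm gap}$ favors items whose scores are close to the threshold $\mu$. The other lists are needed because underestimated items outside $S$ can raise the true optimal reward, which lowers the scores of all items by different amounts. A large effect of this kind requires a large error or many errors. This is why the weights of the lists $\mathcal L_m$ can be summable.

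**Theorem 7.** On every instance, Algorithm 3 errs with probability at most $(2KT)^{CN}\exp(-cT/(LH))$. It uses $\tilde O(N^2+KT)$ arithmetic operations per pull.

We show that the total estimation error is small, and that each wrong vote contributes $\Omega(1/(LH))$ to it in expectation.

**Estimation.** Step 2 of Duel is well defined because $\bar x(S)\le3$. Given the offered set, item $i\in S$ has a duel with probability $(v_i+\beta_i)/(1+v(S))$. It then wins with probability $v_i/(v_i+\beta_i)$, which depends only on its own earlier duels.

Each pull produces at most one duel. We may therefore generate the outcomes of each item's duels in advance, independently across items, and call them its *stack*. Conditioning on the stacks does not change the probabilities with which items receive duels.

Let $x_{i,n}$ be the estimate of item $i$ after $n$ duels, and put
$$\phi_i(w)=\frac{(\sqrt w-\sqrt{v_i})^2}{\bar w+\bar v_i}\in[0,1],\qquad E_i=\sum_{n<T}\phi_i(x_{i,n})+\max_{n<T}\,(n+1)\phi_i(x_{i,n}).$$
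Since $|\sqrt w-\sqrt{v_i}|\ge|\sqrt{\bar w}-\sqrt{\bar v_i}|$,
$$\phi_i(w)\le1/20\quad\Longrightarrow\quad \bar w/\bar v_i\in[1/2,2].\tag{3}$$
The following lemma is proved in Appendix B.

**Lemma 8.** The $E_i$ are independent, and $\mathbb E\,e^{2c_1E_i}\le(2KT)^C$ for an absolute constant $c_1\in(0,1]$.

Suppose that $\sum_iq_i\bar x_i\le1/4$. Then $\sum_iq_iv_i\le\frac12+2D_q(x,v)$. Condition on item $i$ being drawn. By Markov's inequality, with probability at least $1/2$ the other drawn items have $\bar x$-total less than $1$ and $v$-total at most $2+8D_q(x,v)$. In that case the set is not replaced by $\emptyset$. Also $v_i+\beta_i\ge(\bar x_i+\bar v_i)/6$. Hence the probability $p_i$ that $i$ has a duel satisfies
$$p_i\gtrsim\frac{q_i(\bar x_i+\bar v_i)}{1+D_q(x,v)},\qquad p_i\,\phi_i(x_i)\gtrsim\frac{q_i\,\delta_i(x,v)}{1+D_q(x,v)}.\tag{4}$$

We will count steps by charging duels. Suppose each duel has a charge in $[0,1]$, and the total charge is at most $A$, a function of the stacks. Call the expected charge of a step, given the stacks and the past, its *rate*. Since $e^{-s}\le1-s/2$ on $[0,1]$, the process $\exp(\frac12\sum\text{rates}-\sum\text{charges})$ is a supermartingale. Therefore
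$$\Pr[\text{at least }n\text{ steps have rate}\ge\rho]\le\mathbb E\min\{1,e^{A-n\rho/2}\}\le e^{-c_1n\rho/2}\,\mathbb E\,e^{c_1A}.\tag{5}$$

**Cost of the Design.**

**Lemma 9.** The output of Design satisfies $c_x(t)\lesssim L$.

*Proof.* We have $\sum_{i\in S}b_ix_i=\vartheta$. Each $i\in W\setminus S$ has $b_ix_i\le\mu\le\vartheta/K$. So $c_x(t^0)\le2+2|W|/K\lesssim\ln(2K)$. If $|I|\le K$, and in particular if $K=N$, the whole cost is at most $4$.

Otherwise, the weights of the lists sum to less than $7$, so it suffices to bound the cost of $(\tau_i/\Gamma(Q_i))_i$ for one list. Its largest entry is at most $1$.

The first item of every list has $b_i\ge\mu$, because an item with $b_ix_i=\mu$ has $g_i=0$ and $b_i\ge\mu$. The first item therefore has $\tau_i\ge1$, and
$$\Gamma(Q_i)\ge1+\sum_{j\in Q_i}\tau_j\bar x_j.$$
Put $s_i=\tau_ix_i+\mathbf 1\{b_i\le\mu\}\tau_i/K\le2$. Comparison with an integral gives $\sum_is_i/\Gamma(Q_i)\le\ln(1+2N)$.

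It remains to sum $\tau_i/(K\Gamma(Q_i))$ over the items with $b_i>\mu$. Those in $S$ contribute at most $1$. The others have $\tau_i=b_i/\mu$.

Let $\vartheta'=\min\{\vartheta,\theta^\circ\}$. If $\vartheta>\theta^\circ$, then by (1) any $K-1$ items of $S$ have total score at most $\theta^\circ$, so $\vartheta\le\theta^\circ+\mu$. In either case $b_i\le r_i-\vartheta'\le2b_i$ whenever $b_i>\mu$. Lemma 5(b) at $\vartheta'$ bounds the remaining sum by $6\Lambda$. Finally, $\ln(1+2N)\lesssim L$ by Lemma 5(a). ∎

**Detecting a Wrong Vote.** The next lemma is the core of the proof. If the vote is wrong and $t^0$ does not expose the error, then some prefix contains large errors, and every certificate has to pay for most of that prefix.

**Lemma 10.** Let $(S,t)=$ Design$(x)$ with $x\in(0,1]^N$. Let $u$ be an instance with $S_u\ne S$, and let $t^*$ be a certificate for $u$ of cost at most $B$, where $B\ge1$. Suppose that $D_{t^0}(x,u)\le1/(200B)$. Then $|I|>K$.

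Moreover, there are a list of weight $\omega\gtrsim1/B$, a prefix $Q$ of it, and an integer $k$ with $1/(12\omega)\le k\le\min\{K,|Q|\}$ such that the following holds. Put $d_i=\sqrt{\tau_i\delta_i(x,u)}$, let $\epsilon$ be the $k$-th largest $d_i$ in $Q$, and let $Q'=\{i\in Q:d_i\le\epsilon\}$.

(a) We have $\epsilon>0$, and $t_i^*\gtrsim\tau_i/\epsilon^2$ for all $i\in Q'$.

(b) If $D_t(x,u)\le\omega/48$, then $\epsilon^2\gtrsim1/B$ and $\sum_{i\in Q:\,d_i\ge\epsilon}t_i\delta_i(x,u)\gtrsim1/B$.

*Proof.* **Step 1: adjusting the optimal reward.** Let $S^*=S_u$ and $\alpha=(200B)^{-1/2}$. Obtain $u'$ from $u$ by setting $u_i'=x_i$ for the items $i\in W$ with $b_i\ge\vartheta$. These items have $t^0_i=1$, and the other items of $W$ have $t^0_i=b_i/\vartheta$. Hence
$$D_{t^*}(u,u')\le B\alpha^2,\qquad \sum_{i\in W}b_i\delta_i(x,u')\le\vartheta\alpha^2.$$
Every assortment $A\subseteq W$ has $\sum_Ab_ix_i\le\vartheta$. By the triangle inequality, the square roots of $\sum_Ab_ix_i$ and $\sum_Ab_iu_i'$ differ by at most $\alpha\sqrt\vartheta$. So
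$$\Big|\sum_{i\in A}b_i(u_i'-x_i)\Big|\le3\alpha\vartheta.\tag{6}$$

For $|\kappa-1|\le3\alpha$ we have $|1-\kappa^{-1/2}|\le3\alpha$, and thus
$$\sqrt{D_{t^*}(u,u'/\kappa)}\le\alpha\sqrt B+3\alpha\Big(\sum_it_i^*u_i'\Big)^{1/2}\le7\alpha\sqrt B\le\tfrac12 .$$
By Observation 2, the vector $u'/\kappa\in(0,2]^N$ has the unique best assortment $S^*$ and the certificate $4t^*$. Write its optimal reward as $\vartheta+\sigma$.

At $\kappa=1-3\alpha$, (6) with $A=S$ and (1) give $\sigma\ge0$. By continuity we can fix $\kappa$ so that either $\sigma=0$, or else $\kappa=1+3\alpha$ and $\sigma>0$. In both cases $S^*\subseteq I$.

Put $a_i=b_i-\sigma$. By Observation 1,
$$\kappa(\vartheta+\sigma)=\sum_{i\in S^*}a_iu_i'.\tag{7}$$
Suppose that $|I|\le K$. If $\sigma=0$, then $S^*=I=S$. If $\sigma>0$, then $S^*\subseteq W$, and (6) bounds the right side of (7) by $\kappa\vartheta$. Both are impossible, so $|I|>K$.

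**Step 2: what a certificate must pay for.** Put $y_i'=\sqrt{b_iu_i'/\mu}$, and put $e_i=y_i'\sqrt{a_i/b_i}$ when $a_i>0$. Since $\tau_i=(b_i/\mu)/\max\{1,y_i^2\}$,
$$|y_i'-y_i|\le d_i\max\{1,y_i\}.$$
Apply Lemma 4 to $u'/\kappa$. For $j\in S^*$ and $o\notin S^*$ with $a_o>0$, it gives $e_j>e_o$ and
$$t_i^*\gtrsim\frac{a_i/\mu}{(e_j-e_o)^2}\quad\text{for } i\in\{j,o\}.\qquad\text{In particular, } t_j^*\gtrsim1/u_j'.\tag{8}$$

*Claim.* Let $U\subseteq I$ contain some $j\in S^*\setminus S$ and some $o\notin S^*$, and let $d_i\le\rho$ on $U$. Assume one of the following.

- (i) On $U$ we have $g_i\le\rho$ and $\sigma/b_i\le\min\{\rho,1/2\}$.
- (ii) We have $\rho\ge1/4$, and $b_i\ge b_j$ on $U$.

Then $\rho>0$, and $t_i^*\gtrsim\tau_i/\rho^2$ on $U$.

To prove the claim, first let $\rho<1/4$. Then (i) holds, so $|e_i-1|\le4\rho$ and $a_i/\mu\ge\tau_i/2$ on $U$. As $e_j>e_o$, we have $\rho>0$. Now apply (8), pairing each item of $U\cap S^*$ with $o$ and each other item of $U$ with $j$.

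Next let $\rho\ge1/4$. Either assumption gives $a_i/b_i\ge a_j/(2b_j)>0$ on $U$. For $i\in U\cap S^*$, we have $t_i^*\gtrsim1/u_i'$ by (8), and $\sqrt{\tau_iu_i'}\le\sqrt{\tau_ix_i}+d_i\le1+\rho$. For $i\in U\setminus S^*$, (8) gives
$$t_i^*\gtrsim\frac{a_i}{\mu e_j^2}\ge\frac{\tau_i}{2(y_j')^2},$$
and $y_j'\le1+\rho$ because $j\notin S$. This proves the claim.

**Step 3: choosing the prefix.** In all cases except 2(d) we take a list of weight $1$ and $k=1$, so that $Q'=Q$. We always apply the claim with $U=Q'$.

*Case 1: $\sigma=0$.* Here $|S^*|=K$. Pick $j\in S^*\setminus S$ and $o\in S\setminus S^*$. Then $y_j\le1\le y_o$ and
$$y_j+d_j\ge y_j'>y_o'\ge y_o(1-d_o).$$
Hence $\max\{g_j,g_o\}\le1-y_j/y_o\le d_j+d_o$. Let $Q$ be the shortest prefix of $\mathcal L_{\rm gap}$ containing both items. Then (i) holds with $\rho=2\epsilon$.

*Case 2: $\sigma>0$.* Any $n\le K$ of the values $b_ix_i$ sum to at most $\vartheta-(K-n)\mu$. With (6), this gives
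$$\sum_{i\in S^*\cap W}a_iu_i'\le\kappa\vartheta-\mu|S^*\setminus W|.$$
Let $z=\sigma/\mu$ and $J=\{j\in S^*\setminus W:e_j>1\}$. By (7),
$$0<z\le\sum_{j\in J}(e_j^2-1).$$
For $j\in J$ we have $y_j\le1<e_j\le y_j'\le y_j+d_j$. So $1-\sigma/b_j=(e_j/y_j')^2\ge(1+d_j)^{-2}$, and
$$g_j\le d_j,\qquad e_j\le1+d_j,\qquad \sigma/b_j\le2d_j.\tag{9}$$
Since $J\cap W=\emptyset$, a prefix that meets $J$ has more than $2K$ items. In particular, it contains an item outside $S^*$. Use the first of the following subcases that applies.

*(a) Some $j\in J$ has $d_j\ge1/12$.* Take the prefix of $\mathcal L_{\rm rew}$ ending at $j$. Then (ii) holds with $\rho=3\epsilon$.

In the other subcases $d_j<1/12$ on $J$, so (9) gives $\sum_{j\in J}d_j\ge z/3$.

*(b) Some $j\in J$ has $d_j\ge z/2$.* Take the prefix of $\mathcal L_{\rm gap}$ ending at $j$. Its items have $g_i\le d_j<1/12$, so $b_i\ge\mu y_i^2\ge\mu/2$ and $\sigma/b_i\le4d_j$. Thus (i) holds with $\rho=4\epsilon$.

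*(c) Some $j\in J$ has $b_j\ge K\mu$ and $d_j\ge z/(6K)$.* Take the prefix of $\mathcal L_{\rm high}$ ending at $j$. Its items have $g_i\le d_j$ and $\sigma/b_i\le z/K\le6d_j$. Thus (i) holds with $\rho=6\epsilon$.

*(d) None of the above.* As $|J|\le K$, the items of $J$ with $b_j<K\mu$ have $\sum d_j\ge z/6$. Partition them into the sets
$$J_m=\{j: z/(4m)\le d_j<z/(2m)\},\qquad m=1,2,4,\dots$$
Then $\sum_m|J_m|/m\ge1/3$. Since $\sum_mm^{-1/2}<4$, some $m$ has $k:=|J_m|\ge\sqrt m/12$.

By (9), every $j\in J_m$ has $b_j>m\mu$. So $m<K$ and $J_m\subseteq\mathcal L_m$. Let $Q$ be the shortest prefix of $\mathcal L_m$ containing $J_m$. Then $\epsilon\ge z/(4m)$.

The set $Q'$ omits fewer than $k\le K$ items of $Q$. It therefore contains an item $j\in J_m$ and an item outside $S^*$, and $|Q'|\ge|Q|/2$. On $Q$ we have $g_i\le z/(2m)\le2\epsilon$ and $\sigma/b_i\le z/m\le\min\{4\epsilon,1/3\}$. Thus (i) holds with $\rho=4\epsilon$.

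Also $u_j'=\mu(y_j')^2/b_j\le2/m$. So (8) gives $B\ge t_j^*\gtrsim m\ge1/\omega$.

Finally, on $Q$ we have $g_i<1/12$, so $1/2\le\tau_ix_i\le1$, and we have $\tau_i\le K$. Hence $\Gamma(Q)\le3|Q|\le12\,\Gamma(Q')$.

This proves (a). It also shows that $\Gamma(Q)\le12\,\Gamma(Q')$ in every case.

**Step 4: proof of (b).** On $Q$ we have $t_i\ge\omega\tau_i/\Gamma(Q)$. So the hypothesis of (b) gives $\sum_Qd_i^2\le\Gamma(Q)/48$. By (2),
$$\Gamma(Q)/12\le\Gamma(Q')\le2c_u(\tau\mathbf 1_{Q'})+\Gamma(Q)/24.$$
By (a), $c_u(\tau\mathbf 1_{Q'})\lesssim\epsilon^2B$. Hence $1\le\Gamma(Q)\lesssim\epsilon^2B$. The sum in (b) is at least $\omega k\epsilon^2/\Gamma(Q)\gtrsim1/B$. ∎

**Error Probability.** Suppose a vote is wrong, and take $u=v$ and $B=8H$. If the hypothesis of Lemma 10 or that of its part (b) fails, then $D_t(x,v)\gtrsim1/H$ directly. Otherwise part (b) gives the same bound. By Lemma 9, $D_q(x,v)\gtrsim1/(LH)$.

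Charge $\phi_i(x_i)$ to each duel of item $i$, with $x_i$ taken before the update. The total charge is at most $\sum_iE_i$. By (4), each step with a wrong vote has rate $\gtrsim1/(LH)$. An error requires at least $T/2$ wrong votes. So (5) and Lemma 8 give the bound in Theorem 7.

This argument used only that $q\ge t/(8c_x(t))$ and $\sum_iq_i\bar x_i\le1/4$.

**Running Time.** The value $\theta_x$ can be computed in $\tilde O(N^2)$ operations [17]. The lists take $\tilde O(N)$ operations, and updating the weights of one item takes $O(KT)$. This completes the proof of Theorem 7. ∎

## 4 The Improved Algorithm

Theorem 7 gives the upper bounds on the price. However, its prefactor makes it vacuous until $T$ is of order $NLH\log(KT)$, because the proof charges ordinary fluctuations of all $N$ estimates as if they were large deviations. We remove the prefactor by also sampling a few items that are early in a list but have had few duels. Let $n_i$ be the number of duels of item $i$ so far, and let $\psi_i=\tau_i\bar x_i/(n_i+1)$.

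> **Algorithm 4: The improved fixed-budget algorithm**
>
> Run Algorithm 3, with two more steps before each call of Duel.
>
> 1. Let $Y$ contain $W$ and one item of $[N]$ with the fewest duels. For each list and each power of two $s\in[1/(2T),2T]$, add to $Y$ the first $K$ items of the list that have $\psi_i\ge s$ (all of them if there are fewer).
> 2. For each $i\in Y$, increase $q_i$ by $1/(8\bar x_i\max\{K,|Y|\})$.

**Theorem 11.** On every instance, if $T\ge CLK(H+N)\ln^4(2NT)$, then Algorithm 4 errs with probability at most $4\exp(-cT/(LH))$. It uses $\tilde O(N^2+KT)$ arithmetic operations per pull.

By Lemma 6 and $H_2\ge N/(4K)$, we have $K(H+N)\lesssim K^2H_2$. So, up to $L$ and logarithms, the theorem applies once $T$ reaches the pull complexity of [13]. The proof is in Appendix C.

## 5 Lower Bound

**Theorem 12.** Let $K<N$. For every reward vector there is a finite family of instances with the following property. For every $T$, every algorithm that makes $T$ pulls errs on some member $v$ with probability at least
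$$\frac14\exp\Big(-\frac{CT}{\Lambda H(v)}\Big).$$
If all rewards are equal, the same holds with $\ln N$ in place of $\Lambda$.

In the hard instances, $K-1$ items clearly belong to the best assortment, and the others compete for the last slot. A competitor with a larger reward is bought more rarely, so it must be displayed for longer. We give these competitors larger gaps. Each of them is then the winner in an instance of much smaller complexity, and the algorithm has to reserve display time for all of them. The proof is in Appendix D.

The table in Section 1 follows from Theorems 7 and 12 and Lemma 5(a). For its first row, note that $\ln K\lesssim\ln(N/K)\lesssim\Lambda$ when $K\le N^{0.99}$.

## 6 Concluding Remarks

Three questions remain. First, when $K=N^{1-o(1)}$, our bounds on the price are tight for equal rewards and in the worst case, but can differ by an additive $\ln K$ for other rewards.

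Second, we do not know whether the factor $K$ in the budget threshold of Theorem 11 can be removed without weakening the exponent.

Third, Definition 2 allows alternatives with preferences above $1$, so the benchmark does not exploit the convention $v_i\le1$. A benchmark that does exploit it can be smaller, and we have not determined the price relative to it.

## References

1. S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.
2. J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. COLT 2010.
3. K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.
4. A. Carpentier, A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT 2016.
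5. X. Chen, Y. Li, J. Mao. A nearly instance optimal algorithm for top-k ranking under the multinomial logit model. SODA 2018.
6. X. Chen, Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 2018.
7. H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.
8. R. Degenne. On the existence of a complexity in fixed budget bandit identification. COLT 2023.
9. B. Fang. Fixed-budget pure exploration in multinomial logit bandits. IJCAI 2022.
10. D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
11. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT 2016.
12. M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
13. N. Karpov, Q. Zhang. Instance-sensitive algorithms for pure exploration in multinomial logit bandit. AAAI 2022; arXiv:2012.01499.
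14. J. Komiyama, K. Jang, J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.
15. J. Komiyama, T. Tsuchiya, J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS 2022.
16. J. Lee, M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. arXiv:2605.25592, 2026.
17. P. Rusmevichientong, Z.-J. M. Shen, D. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 2010.
18. A. Saha, P. Gaillard. Finally rank-breaking conquers MNL bandits: Optimal and efficient algorithms for MNL assortment. ICLR 2025.
19. J. Yang. Fully gap-dependent bounds for multinomial logit bandit. AISTATS 2021.
20. T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

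## Appendix A: More Preliminaries

Write $p=P_v^S$. If $w_i=v_i(1+\rho_i)$ with all $\rho_i\ge-1/2$, then
$$\mathrm{KL}(P_v^S\,\|\,P_w^S)=\ln\Big(1+\sum_{i\in S}p_i\rho_i\Big)-\sum_{i\in S}p_i\ln(1+\rho_i)\le\sum_{i\in S}p_i\rho_i^2.\tag{10}$$

### A.1 Proof of Lemma 3

Let $p'=P_w^S$ and $\delta(S)=\sum_{i\in S}\delta_i(v,w)$. The vector $\sqrt p$ is the Euclidean normalization of $(1,(\sqrt{v_i})_{i\in S})$. The normalizations of two vectors $a,b$ are at distance at most $2\|a-b\|/\|a\|$. So $\mathsf h^2(p,p')\le4\delta(S)/(1+v(S))$.

For a distribution $\pi$, put
$$t^\pi_i=\mathbb E_{S\sim\pi}\frac{\mathbf 1\{i\in S\}}{1+v(S)}.$$
Then $c_v(t^\pi)\le2$. For the optimal $\pi$ in Definition 2, the design $4Ht^\pi$ is a certificate.

For the converse, use the identity
$$\sqrt{p_0'}\,(\sqrt{w_i}-\sqrt{v_i})=(\sqrt{p_i'}-\sqrt{p_i})-\sqrt{v_i}\,(\sqrt{p_0'}-\sqrt{p_0}).$$
By the triangle and Cauchy–Schwarz inequalities, $\delta(S)/(1+w(S))\le(1+v(S))\,\mathsf h^2(p,p')$. If $v(S)\le2$, this gives
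$$\mathsf h^2(p,p')\ge\frac{\delta(S)}{3(5+2\delta(S))}.$$

Draw $S$ as in Step 1 of Duel$(q,v)$, with $q=t/(4c_v(t))$. Let $w\in\mathrm{Alt}(v)$. Since all $t_i\ge1$, there are numbers $0\le\delta_i'\le\min\{1,\delta_i(v,w)\}$ with $\sum_it_i\delta_i'=1$.

Given that $i$ is drawn, with probability at least $1/2$ the other drawn items have $\bar v$-total less than $1$ and $\delta'$-total at most $1$. Then the set is offered, and $\mathsf h^2\ge\delta'(S)/27$. Therefore
$$\mathbb E\,\mathsf h^2\ge\frac1{54}\sum_iq_i\delta_i'=\frac1{216\,c_v(t)}.\qquad∎$$

### A.2 Proof of Lemma 4

Observation 1 gives $\eta_j>\eta_o$. Let $S'=(S_u\setminus\{j\})\cup\{o\}$. Raising $u_o$ to $\eta_j/a_o$ makes $S'$ tie with $S_u$. This alternative has $\delta_o=(\sqrt{\eta_j}-\sqrt{\eta_o})^2/a_o$, which gives the bound on $t_o^*$.

Let $\theta'=R(S',u)$. By (1), $0<\theta_u-\theta'\le\eta_j-\eta_o$. Lowering $u_j$ to $w_j=(r_o-\theta')u_o/(r_j-\theta')$ also makes the two assortments tie. With $\rho=\eta_o/\eta_j$,
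$$1>\frac{w_j}{u_j}\ge\frac{\rho}{1+2(1-\rho)}\ge1-3(1-\rho)\ge1-6(1-\sqrt\rho).$$
So $\delta_j\le36u_j(1-\sqrt\rho)^2=36(\sqrt{\eta_j}-\sqrt{\eta_o})^2/a_j$, which gives the bound on $t_j^*$. ∎

### A.3 Proof of Lemma 5

(a) Each term of $\Lambda(\vartheta)$ is at most $1/K$. Also $\Lambda(0)\ge\sum_{i\le N}1/(K+i)$, and for equal rewards $\Lambda$ equals this sum. For $r_i=2^{i-N}$, each term of $\Lambda(0)$ is at least $1/(K+2)$.

For multiples of $2^{-p}$, the items with the lowest reward above $\vartheta$ contribute at most $\ln(1+N)$. The others have $r_i-\vartheta\in[2^{-p},1]$. By comparison with an integral, they contribute at most $1+\ln(2^pN)$.

(b) Put $s_i=\max_{j\le i}b_j+\frac1K\sum_{j\le i}b_j$. The sum in question equals
$$\int_0^\infty\frac{F(s)}{Ks^2}\,ds,\qquad\text{where } F(s)=\sum_{i:\,s_i\le s}b_i.$$
Let $f(s)$ be the smaller of $Ks$ and the sum of $r_i-\vartheta$ over all items of $[N]$ with $0<r_i-\vartheta\le s$. Every sequence has $F(s)\le f(s)$.

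The full increasing sequence, whose sum is $\Lambda(\vartheta)$, has $F(3s)\ge f(s)$. Indeed, take its terms that are at most $s$, in order, stopping if their sum reaches $Ks$. All terms taken have $s_i\le3s$. Thus $\Lambda(\vartheta)\ge\frac13\int_0^\infty f(s)/(Ks^2)\,ds$. ∎

### A.4 Proof of Lemma 6

Let $a_i=r_i-\theta_v$. Both $\gamma_i=\Delta_i$ and $\gamma_i=\Delta_i'$ lie in $(0,2]$ and have the following properties.

- For $i\in S_v$, $\gamma_i\le a_i$.
- For $i\in S_v$ and $j\notin S_v$, $\max\{\gamma_i,\gamma_j\}\le\eta_i-\eta_j$.
- If $|S_v|<K$, then $\gamma_j\le-\eta_j$ for $j\notin S_v$.

For $\Delta'$, these follow from (1) by dropping, swapping or adding an item.

Let $\gamma=\min_i\gamma_i$ and $t_i=10^4(\gamma_i^{-2}+\mathbf 1\{i\in S_v\}a_i\gamma^{-2})$. Suppose $D_t(v,w)<1$. Then $|w_i-v_i|\le0.03\gamma_i$. As in (6), $|\sum_{S_v}a_iw_i-\theta_v|\le0.03\gamma$, so $|R(S_v,w)-\theta_v|\le0.03\gamma$.

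At $R(S_v,w)$, the score of each item $i$ under $w$ is therefore within $\gamma_i/10$ of $\eta_i$, and the scores on $S_v$ are positive. By Observation 1, $w\notin\mathrm{Alt}(v)$. So $t$ is a certificate. Since $\sum_{S_v}a_i\bar v_i\le2$, Lemma 3 gives $H\lesssim\sum_i\bar v_i\gamma_i^{-2}+\gamma^{-2}$. This proves the first assertion.

We have $H_{\rm KL}\le H$ because $\mathrm{KL}\ge\mathsf h^2$. Let $\pi$ be optimal for $H_{\rm KL}$, and put $t_i=5H_{\rm KL}t_i^\pi+25/v_i$. Let $w\in\mathrm{Alt}(v)$. If some $|w_i/v_i-1|>1/2$, the second term gives $D_t(v,w)\ge1$. Otherwise $v_i\rho_i^2\le5\delta_i$ in (10), and the first term does. Lemma 3 completes the proof. ∎

## Appendix B: Proof of Lemma 8

Independence holds because $E_i$ depends only on the stack of item $i$. Fix an item and drop its index.

Let $\beta_n=\bar x_n/3$. Let $h_n^2(w)$ be the value of $\mathsf h^2$ between the outcome distributions of duel $n+1$ under $v$ and under $w$. This is the squared distance between the normalizations of $(\sqrt v,\sqrt{\beta_n})$ and $(\sqrt w,\sqrt{\beta_n})$. It increases as $w$ moves away from $v$, and it is at least the squared sine of the angle between these vectors:
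$$h_n^2(w)\ge\frac{\beta_n(\sqrt w-\sqrt v)^2}{(w+\beta_n)(v+\beta_n)}.\tag{11}$$
In particular, $h_n^2(x_n)\ge\phi(x_n)/4$.

Let $Z_n(w)$ be the square root of the likelihood ratio of $w$ to $v$ after $n$ duels, and let $Z_n=\sum_{w\in G}Z_n(w)$. The algorithm's weights are proportional to $Z_n(w)$, and
$$\mathbb E[Z_{n+1}(w)\mid\text{past}]=Z_n(w)\big(1-h_n^2(w)/2\big).$$
Since $\beta_n\ge1/(3K)$, the least grid point $w\ge v$ has likelihood ratio at least $1/(1+3/T)$ in every duel. Hence $Z_n\ge e^{-3/2}$ for all $n\le T$.

Say that $w$ is *beyond* $x_n$ if $x_n$ lies in the closed interval between $v$ and $w$. These points carry at least half of the weight, so $\mathbb E[Z_{n+1}\mid\text{past}]\le Z_n(1-\phi(x_n)/16)$. Thus $Z_T\exp(\frac1{16}\sum_{n<T}\phi(x_n))$ has mean at most $KT$. For $y\ge0$, with probability at least $1-e^{-y}$,
$$\sum_{n<T}\phi(x_n)\lesssim\ln(2KT)+y .$$

For each $w\in G$, the process $Z_n(w)\exp(\frac12\sum_{s<n}h_s^2(w))$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-e^{-y}$ none of these processes ever exceeds $KTe^y$. Some $w$ beyond $x_n$ has $Z_n(w)\ge e^{-3/2}/(2KT)$. So on this event, for all $n<T$,
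$$\sum_{s<n}h_s^2(x_n)\lesssim\ln(2KT)+y .$$

Finally, $\phi(x_n)\le20\phi(x_s)+7h_s^2(x_n)$ for every $s$. This is trivial if $\phi(x_s)>1/20$, and otherwise it follows from (3) and (11). Summing over $s<n$ bounds $n\phi(x_n)$. Hence $\Pr[E>C(\ln(2KT)+y)]\le2e^{-y}$, which implies the lemma. ∎

## Appendix C: Proof of Theorem 11

Algorithm 4 has $q_i\le1/4$ and $\sum_iq_i\bar x_i\le1/4$, so Theorem 7 and its proof apply to it. Computing $Y$ takes $\tilde O(N)$ operations.

Let $\ell=C_0\ln(2NT)$ for a large absolute constant $C_0$. If $T/(LH)>N\ell^2$, Theorem 7 already gives the claim. Assume from now on that $T/(LH)\le N\ell^2$.

Call item $i$ *bad* if $E_i>\ell$, and *good* otherwise. This depends only on the stacks. By Lemma 8,
$$\mathbb E\exp\Big(c_1\sum_{i\text{ bad}}E_i\Big)\le\big(1+e^{-c_1\ell}(2KT)^C\big)^N\le e.\tag{12}$$

**Early steps.** Let $t^*$ be a certificate for $v$ of cost at most $8H$, and put
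$$X_i=\phi_i(x_i)+\frac{\ell\,(1+t_i^*\bar v_i)}{n_i+1}.$$
Charge $\min\{1,X_i\}$ to each duel of item $i$. The total charge is at most $\sum_iE_i+\ell(N+8H)(1+\ln T)$.

Call a step *early* if its rate is at least $\gamma/(LK\ell^2)$. Here $\gamma$ is a small absolute constant, on which the hidden constants below do not depend. By (5), Lemma 8 and the assumption on $T$, the probability of $T/4$ or more early steps is at most $e^{-N\ell^2}\le e^{-T/(LH)}$.

**Other steps.** Consider a step that is not early. By (4) and Lemma 9,
$$D_q(x,v)\le1,\qquad D_t(x,v)\lesssim\gamma/K.$$
Since $|Y|\lesssim K\ell^2$, (4) gives $p_i\gtrsim1/(K\ell^2)$ on $Y$. Hence, for small $\gamma$,
$$\sum_{i\in Y}X_i\lesssim\gamma.\tag{13}$$

As $Y$ contains an item with the fewest duels, $\ell/(n_i+1)\lesssim\gamma$ for all items. Good items have $\phi_i(x_i)\le\ell/(n_i+1)$. By (3), we have $\bar x_i/\bar v_i\in[1/2,2]$ for all good items and for all items of $Y$. Consequently
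$$\delta_i(x,v)\le\frac{3\ell\min\{\bar x_i,\bar v_i\}}{n_i+1}\qquad\text{for good }i.\tag{14}$$

Suppose the vote at this step is wrong. We claim that
$$\sum_{i\text{ bad}}t_i\delta_i(x,v)\gtrsim1/H.\tag{15}$$
Let $u_i=x_i$ for the good items of $Y$, and $u_i=v_i$ for all other items. By (13) and (14), $D_{t^*}(v,u)\le1/4$. By Observation 2 and (2), $S_u=S_v$, and $4t^*$ is a certificate for $u$ of cost at most $B=68H$.

Since $W\subseteq Y$, only bad items contribute to $D_{t^0}(x,u)$. If this quantity exceeds $1/(200B)$, then (15) holds. Otherwise apply Lemma 10 to $u$. Part (b) applies because $\omega\ge1/K$ and $D_t(x,u)\le D_t(x,v)\lesssim\gamma/K$. It gives (15), provided that every $i\in Q$ with $d_i\ge\epsilon$ is bad.

Suppose some such $i$ is good. Then $i\notin Y$, because $d_i>0$. By (14),
$$3\ell\psi_i\ge d_i^2\ge\epsilon^2\gtrsim1/H,$$
so $\psi_i\ge1/T$ by the assumption on $T$. Also $\psi_i\le\bar x_i/x_i\le2T$. Let $s$ be the power of two with $s\le\psi_i<2s$.

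Since $i\notin Y$, there are $K$ items of $Y$ that precede $i$ in the list and have $\psi\ge s$. They lie in $Q$. Fewer than $K$ items of $Q$ are outside $Q'$, so one of them, $j$, lies in $Q'$. By Lemma 10(a),
$$X_j\ge\frac{\ell\,t_j^*\bar x_j}{2(n_j+1)}\gtrsim\frac{\ell\psi_j}{\epsilon^2}\ge\frac16 .$$
This contradicts (13) for small $\gamma$, and proves (15).

**Counting.** Now charge $\phi_i(x_i)$ to the duels of bad items, and nothing to other duels. By (4), (15) and Lemma 9, a step that is not early and has a wrong vote has rate $\gtrsim1/(LH)$ under this charge. By (5) and (12), the probability of $T/4$ or more such steps is at most $e\cdot e^{-cT/(LH)}$.

An error requires at least $T/2$ wrong votes. Adding the two bounds proves the theorem. ∎

## Appendix D: Proof of Theorem 12

Both constructions use a base vector $x$, numbers $\epsilon_k=\xi^{\,n+1-k}$ for a small $\xi>0$, and instances $v^1,\dots,v^n$ with distinct best assortments. The instance $v^k$ differs from $x$ only in coordinate $k$, by a relative amount of at most $3\epsilon_k$.

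Run the algorithm on $x$. Let $M_k$ be the expected number of purchases of item $k$, and let $T_k$ be the expected number of pulls that offer it. By (10) and the chain rule, the KL divergence of the transcript under $x$ from that under $v^k$ is at most $9\epsilon_k^2M_k$.

For all $k$ except at most one, $k_0$, the output under $x$ differs from $S_{v^k}$ with probability at least $1/2$. If $p$ is the error probability on such a $v^k$, data processing gives $9\epsilon_k^2M_k\ge\frac12\ln(1/p)-\ln2$. That is,
$$p\ge\tfrac14\exp(-18\epsilon_k^2M_k).$$
So it suffices to bound $\epsilon_k^2M_kH(v^k)$ for one $k\ne k_0$.

**The instances for general rewards.** If $K=1$, let $\vartheta_0=0$. If $K\ge2$, choose $\vartheta_0\in(0,\theta^\circ]$ as follows. When $\Lambda\ge4$, require $\Lambda(\vartheta_0)\ge\Lambda/2$, which is possible because $\Lambda(\cdot)$ is continuous at $0$. When $\Lambda<4$, require $\vartheta_0<r_1$. In all cases more than $K$ items have reward above $\vartheta_0$.

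Let $A$ be the $K-1$ items of largest reward. Renumber the other items with reward above $\vartheta_0$ as $1,\dots,n$, in increasing order of reward. Then $n\ge2$. Put
$$b_j=r_j-\vartheta_0,\qquad f_k=\frac{b_k}{Kb_k+\sum_{j\le k}b_j}.$$

Since $\vartheta_0\le\theta^\circ$, we can give the items of $A$ a common preference $\zeta\in(0,1]$ such that $R(A,x)=\vartheta_0$. Items with reward at most $\vartheta_0$ get preference $1$. For $\lambda>0$ put
$$\vartheta=\vartheta_0+\frac{\lambda}{1+x(A)},\qquad z_j=\frac{\lambda}{r_j-\vartheta},\qquad x_j=z_j(1-\epsilon_j),\qquad v_k^k=z_k(1+\epsilon_k).$$
By (1), the total score of $A$ at $\vartheta$ is $\vartheta-\lambda$.

We take first $\lambda$ and then $\xi$ sufficiently small, depending only on the rewards and $K$. In particular, $\lambda/b_j\le z_j\le2\lambda/b_j\le1/(2K)$.

**Their complexity.** Let $\Phi=2000K/b_1$. Put $t_j=10^4/(z_j\epsilon_{\max\{j,k\}}^2)$ for $j\le n$, and $t_j=\Phi^2/\epsilon_k^2$ for all other items.

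Suppose $D_t(v^k,w)<1$. Then $|w_j-v_j^k|\le0.03z_j\epsilon_{\max\{j,k\}}$ for $j\le n$, and $|w_j-v_j^k|\le3\epsilon_k/\Phi$ otherwise. By (1),
$$|R(A\cup\{k\},w)-\vartheta|\le(2\lambda+3K/\Phi)\,\epsilon_k\le b_1\epsilon_k/200 .$$
The scores under $w$ at $R(A\cup\{k\},w)$ therefore satisfy the following bounds.

- Items of $A$ have score at least $b_1\zeta/4>2\lambda$.
- Item $k$ has score at least $\lambda(1+\epsilon_k/2)$.
- The other items $j\le n$ have score at most $\lambda(1+\epsilon_k/10)$.
- All remaining items have score at most $\xi<\lambda$.

By Observation 1, $A\cup\{k\}$ is the unique best assortment for every such $w$, including $v^k$ itself. So $t$ is a certificate for $v^k$.

For small $\lambda$ and $\xi$, the items $j\le k$ dominate its cost. By Lemma 3,
$$H(v^k)\lesssim\frac1{\lambda\epsilon_k^2}\Big(b_k+\frac1K\sum_{j\le k}b_j\Big)=\frac{b_k}{Kf_k\,\lambda\epsilon_k^2}.$$
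Since $M_k\le z_kT_k$, we obtain
$$\epsilon_k^2M_kH(v^k)\lesssim\frac{T_k}{Kf_k}.$$

Suppose $\Lambda\ge4$. The sum $\sum_{k\ne k_0}f_k$ omits at most $K$ terms of $\Lambda(\vartheta_0)$, each at most $1/K$. So it is at least $\Lambda/2-1\ge\Lambda/4$. As $\sum_kT_k\le KT$, some $k\ne k_0$ has $T_k/(Kf_k)\le4T/\Lambda$.

Suppose $\Lambda<4$. Take $k\in\{1,2\}\setminus\{k_0\}$. Then $Kf_k\ge1/3$, so $T_k/(Kf_k)\le3T\le12T/\Lambda$. This proves the first statement.

**Equal rewards.** Now the best assortment consists of the $K$ largest preferences. Let $n=K+1$. Put $x_j=(1+\epsilon_j)/2$ for $j\le n$, put $x_j=1/8$ for $j>n$, and put $v_k^k=(1-\epsilon_k)/2$. Then $S_{v^k}=[n]\setminus\{k\}$.

The design with $t_j=10^4/\epsilon_{\max\{j,k\}}^2$ for $j\le n$, and $t_j=10^4$ otherwise, is a certificate for $v^k$. For small $\xi$, Lemma 3 gives $H(v^k)\lesssim k/\epsilon_k^2$.

We have $\sum_kM_k\le T$ and $\sum_{k\ne k_0}1/k\gtrsim\ln(2K)$. So some $k\ne k_0$ has
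$$\epsilon_k^2M_kH(v^k)\lesssim kM_k\lesssim\frac{T}{\ln(2K)}.$$
By Lemma 5(a), $\ln N\le2\Lambda+\ln K$. The union of the two families therefore proves the second statement. ∎
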